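# AggFedZO: Near-Optimal Increase Budgets for Convex Federated Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated zeroth-order method observes the objective only near its current model, so some updates make that model worse. ProbFedZO tests every step, yet its bound on the total increase of the objective over $T$ rounds contains a term of order $\sqrt T$. For smooth convex objectives, exact client evaluations and small probe radii, we determine up to a factor $\log^3T$ how small this *increase budget* can be at the classical optimal rates. We propose AggFedZO, a form of aggregated momentum that tests no steps. Its expected error and expected total increase are both $\widetilde O(T^{-2})$ under full participation, and both $\widetilde O(T^{-1/2})$ under partial participation with Lipschitz clients. The latter bound needs no smoothness. Lower bounds in dimension one match both budgets, the second for large client populations. They also show that never increasing the objective costs error $\Omega(T^{-1})$ and $\Omega(T^{-1/3})$, respectively.

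## 1 Introduction

In federated zeroth-order (ZO) optimization, sampled clients report how their losses change near the current model, and the server moves the model accordingly. A step suggested by a few clients may increase the global objective. ProbFedZO (Anonymous, 2027) therefore certifies steps by an uncertainty-corrected Armijo test, and takes a diminishing step when certification fails. Its analysis charges unsuccessful rounds to an increase budget, to which the fallback contributes $O(\sqrt T)$ (their Corollary 4). The authors leave the control of these increases open.

A server that never moves has no increases, so the budget must be weighed against the final error. We ask two questions. How small can the total increase be if the method is to converge at a nearly optimal rate? How much accuracy is lost if increases are forbidden? We study both for convex objectives, such as logistic regression.

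Our contributions are as follows.

- **A vanishing budget without tests:** For a convex Lipschitz objective and unbiased subgradients of bounded variance, a preset linear update has expected error $O(T^{-1/2}\log T)$. Its increases, *summed over all $T$ rounds*, have expectation $O(T^{-1/2}\log^2T)$. Two probes and one Lipschitz client per round suffice to implement it.
- **Full participation:** For smooth convex objectives, the same update has error and budget $\widetilde O(T^{-2})$. With probe radius $o(1/T)$, every method with error $o(1/T)$ needs budget $\Omega(T^{-2})$.
- **Partial participation:** For large populations and small probe radii, any error $\epsilon$ between the orders $T^{-1/2}$ and $T^{-1/3}$ needs budget $\Omega(1/(T\epsilon))$. No step-certification rule can then keep the whole run monotone and retain the optimal rate.

## 2 Related Works

**Monotone methods.** Monotone accelerated methods evaluate an auxiliary sequence away from the monotone iterates (Beck & Teboulle, 2009), which a small probe radius forbids. Stochastic line search tests individual steps (Paquette & Scheinberg, 2020), and Dorn et al. (2026) study the cost of certifying one difference of function values. Barzilai et al. (2025) study the shape of the loss curve of deterministic gradient descent.

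The closest guarantees come from methods that query a running average (Nesterov & Shikhman, 2015; Cutkosky, 2019). On a bounded domain these move by $O(1/t)$ in round $t$, which gives total increase $O(\log T)$ for Lipschitz objectives. We know of no earlier published bound on the total increase along the query points that tends to zero at a nearly optimal error.

**Aggregated momentum.** Combining momentum buffers with geometrically spaced memories to damp oscillations is the idea of Lucas et al. (2019). Danilova (2022) proved heavy-ball rates for that method. AggFedZO is an instance with new weights and a new schedule. We obtain accelerated rates for it and quantify the damping on general convex functions.

**Techniques.** Our potentials use averaged linear minorants, as in estimate sequences (Nesterov, 2018). The dyadic summation by parts is in the spirit of Young (1936). The stochastic lower bound adapts the change-of-measure argument of quickest change detection (Lai, 1998). The benchmark rates $T^{-2}$ and $T^{-1/2}$ are classical (Nemirovski & Yudin, 1983; Lan, 2012).

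## 3 AggFedZO: Aggregated Momentum for Federated ZO Optimization

### 3.1 Setup and notation

The global objective $F=\frac1N\sum_{i=1}^NF_i$ is convex on $\mathbb R^d$ and has a minimizer $w^\star$ with $\|w^\star\|\le R$. The initial model is $w_0=0$.

**Local methods.** In round $t$, a uniform set $S_t$ of $m$ clients is drawn independently of the past. Each reports the exact changes $F_i(w_t+z)-F_i(w_t)$ at probes with $\|z\|\le\Delta$. A *$\Delta$-local method* then chooses $w_{t+1}$ by any randomized rule. Unlike in ProbFedZO, only the probes are confined to this radius, not the step. Some limit on the probes is needed, since otherwise the server could optimize remotely and move once.

**Error and budget.** We study
$$
\mathrm{Err}_T=\mathbb EF(w_T)-\inf F,\qquad I_T=\mathbb E\sum_{t=1}^T\big[F(w_t)-F(w_{t-1})\big]_+ .
$$
The sum inside $I_T$ is the *total increase* of the run. Decreases do not offset it.

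**Conventions.** The symbols $c,C,T_0$ and $\lesssim$ refer to positive absolute constants. Upper bounds assume $T\ge T_0$.

### 3.2 Shared probe queries

The server draws a uniformly random orthonormal family $V^1,\dots,V^r$ and uses the $2r$ probes $\pm\Delta V^k$. With $F_{S_t}$ the average over the participants, it forms
$$
\hat g_t=\frac{d}{2r\Delta}\sum_{k=1}^r\big[F_{S_t}(w_t+\Delta V^k)-F_{S_t}(w_t-\Delta V^k)\big]V^k. \tag{1}
$$
Any radius $0<\Delta\le\Delta_0:=Rd^{-1/2}T^{-3/2}$ may be used.

### 3.3 The update

Let $n=\lfloor T/2\rfloor$ and $\gamma_0=10^{-7}$; constants are not optimized. Let $J$ be the largest integer with $J2^J\le\gamma_0n$. Define memories and weights by
$$
\tau=J/n,\qquad h_t=2^{\tau t},\qquad h_t^j=\min\{2^j,h_t\}\quad(0\le j\le J),
$$
$$
c_0=16,\qquad c_j=1/J\quad(0<j<J),\qquad c_J=1 .
$$

**Algorithm 1** AggFedZO with step size $\eta$.

1. *Warm-up, in the smooth case only.* Take $n$ steps $w\leftarrow w-\eta\hat g$, and restart the round counter.
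2. *Main phase.* For $t=0,\dots,n-1$, obtain $\hat g_t$ and set
$$
u_t^j=\beta_t^ju_{t-1}^j+\hat g_t,\qquad \beta_t^j=\frac{h_t^j-1}{h_{t-1}^j},\qquad w_{t+1}=w_t-\eta\sum_{j=0}^Jc_ju_t^j,
$$
where $u_0^j=\hat g_0$.
3. Leave the model unchanged in any remaining rounds.

Slowly growing memories limit the speed of the model. Buffer $j$ damps oscillations lasting about $2^j$ rounds.

## 4 Theoretical Guarantees

The main guarantee holds for any unbiased subgradient estimator.

**Assumption 1.** Given the history before round $t$, the estimate $\hat g_t$ has mean $g_t\in\partial F(w_t)$. The noise $\xi_t=\hat g_t-g_t$ satisfies $\mathbb E\|\xi_t\|^2\le\sigma^2$.

**Theorem 1** (Increase budget). *Let $F$ be convex and let Assumption 1 hold. Suppose only that $\|w^\star\|\le R$ and $F(w^\star)\le\inf F+\zeta$. Consider either case.*

*(a) $F$ is $G$-Lipschitz and $\eta=JR/((G+\sigma)n^{3/2})$. Put $\varepsilon_T=(G+\sigma)R\log T/\sqrt T$.*

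*(b) $F$ is $L$-smooth and $\eta=\min\{1/(32L),\,JR/(\sigma n^{3/2})\}$. Put $\varepsilon_T=LR^2\log^2T/T^2+\sigma R\log T/\sqrt T$.*

*Then Algorithm 1 satisfies*
$$
\mathrm{Err}_T\lesssim\varepsilon_T+\zeta,\qquad I_T\lesssim(\varepsilon_T+\zeta)\log T .
$$

The proof splits the slope of each step into $J$ time scales. At each scale, convexity makes the leading term nonnegative. Its positive part can therefore be summed by parts, and the result is paid for by the energy that the buffers dissipate.

Below, AggFedZO uses (1) with $\Delta\le\Delta_0$, and the value of $\sigma$ computed in Appendix C.5.

### 4.1 Full client participation

**Theorem 2.** *Let $m=N$, and consider convex $L$-smooth objectives.*

*(i) With $r=d$, AggFedZO satisfies*
$$
\mathrm{Err}_T\lesssim \frac{LR^2\log^2T}{T^2},\qquad I_T\lesssim \frac{LR^2\log^3T}{T^2}.
$$

*(ii) Let $d=1$ and $\Delta\le cR/T$. Suppose a $\Delta$-local method has $\mathrm{Err}_T\le cLR^2/T$ on every such objective. Then on one of them, its total increase is at least $cLR^2/T^2$ with probability at least $1/16$.*

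### 4.2 Partial client participation

**Theorem 3.** *Consider populations in which every $F_i$ is $G$-Lipschitz and $F$ is convex.*

*(i) For all $m\ge1$ and $1\le r\le d$, AggFedZO satisfies*
$$
\mathrm{Err}_T\lesssim GR\sqrt{\frac d{rT}}\log T,\qquad I_T\lesssim GR\sqrt{\frac d{rT}}\log^2T .
$$

*(ii) If $F$ is also $L$-smooth and $r=d$, then the bounds of Theorem 1(b) hold with $\sigma=G/\sqrt m$ and $\zeta=0$.*

*(iii) Let $d=1$, let*
$$
\frac{GR}{\sqrt{mT}}\le\epsilon\le c\min\Big\{GR,\Big(\frac{LG^2R^4}{mT}\Big)^{1/3}\Big\},\qquad \Delta\le\frac{cGR^2}{mT\epsilon},
$$
*and let $N$ be sufficiently large in terms of $mT$. Suppose a $\Delta$-local method has $\mathrm{Err}_T\le\epsilon$ on every population of convex $G$-Lipschitz clients with $L$-smooth average. Then on one of them, with probability at least $1/32$, its total increase is at least*
$$
\frac{c\,G^2R^2}{mT\epsilon}.
$$

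Both lower bounds allow unlimited probes and arbitrary steps. Fix $G,L,R,m$ and let $T$ grow. At the error of part (ii), part (iii) gives $I_T\gtrsim GR/(\sqrt{mT}\log T)$. Thus the budget of AggFedZO is within $O(\log^3T)$ of the smallest possible in both participation regimes.

**Corollary 1** (The cost of monotonicity). *Fix $G,L,R,m$, and suppose that on every instance a $\Delta$-local method never increases $F$ with probability greater than $31/32$. On the class of Theorem 2(ii), with $\Delta=o(T^{-1})$, its worst-case error is $\Omega(T^{-1})$. On the class of Theorem 3(iii), with $\Delta=o(T^{-2/3})$ and $N$ large, it is $\Omega(T^{-1/3})$.*

*Proof.* Apply the two lower bounds at the largest error they permit. ∎

## 5 Conclusion

For convex objectives, the total increase can be made as small as the optimal error, up to logarithms, without testing any step. With small probe radii, and large populations under client sampling, it cannot be made substantially smaller at that error.

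The upper bounds are asymptotic and have large constants. They do not cover the nonconvex objectives that ProbFedZO also treats. The logarithmic gap, the best dependence on $d/r$, and the sharpness of Theorem 3(iii) at larger errors remain open.

## A Guide to the Appendix

Appendix B introduces the quantities used in the analysis. Appendix C proves Theorem 1 and the upper bounds of Theorems 2 and 3. Appendix D proves the lower bounds and is independent of B and C.

## B Construction and Notation

Through Appendix C.3, time is counted from the start of the main phase, so $w_0$ may be random. Let $\hat g_n=g_n$ be a subgradient at $w_n$, which defines the buffers at $t=n$. All vectors below are square integrable, because subgradients grow at most linearly.

**Steps.** Put $v_t=w_t-w_{t-1}$ and $D_t=F(w_{t-1})-F(w_t)+\langle g_t,v_t\rangle\ge0$. Set $(L,\Gamma)=(0,2G)$ in case (a) of Theorem 1, and $\Gamma=0$ in case (b). In both cases,
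$$
\|g_t-g_{t-1}\|^2\le2LD_t+\Gamma^2,\qquad 32\eta L\le1. \tag{2}
$$
In case (b), the first inequality is Theorem 2.1.5 of Nesterov (2018). Define
$$
W=\eta\,\mathbb E\|g_0\|^2+\frac{\tau^2}{\eta}\mathbb E\|w_0-w^\star\|^2+\eta(\sigma^2+\Gamma^2)n+\zeta .
$$

**Memories.** Put $\bar h_t=\sum_jc_jh_t^j$ and $\gamma=\tau2^J\in[\gamma_0/4,\gamma_0]$. Each of $h_t$, $h_t^j$, $\bar h_t$ is nondecreasing and grows by a factor at most $1+\tau$ per round. Moreover,
$$
h_t\le\bar h_t\le18h_t,\qquad \tau h_t\le\gamma,\qquad \frac1{2h_{t-1}^j}\le1-\beta_t^j\le\frac1{h_{t-1}^j}.
$$
The numbers $\omega_t^j=1-h_t^j/(2h_t)$ lie in $[\frac12,1]$, are nondecreasing in $t$, and have increments at most $\tau$.

**Minorants.** Let $\ell_{-1}(w)=F(w_0)+\langle g_0,w-w_0\rangle$ and
$$
\ell_t(w)=\Big(1-\frac1{2h_t}\Big)\ell_{t-1}(w)+\frac1{2h_t}\big(F(w_t)+\langle g_t,w-w_t\rangle\big).
$$
Each $\ell_t$ is affine and at most $F$. Let $p_t$ be its slope, and put
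$$
a_t=g_t-p_{t-1},\quad B_t=F(w_t)-\ell_{t-1}(w_t)\ge0,\quad z_t^j=u_t^j-h_t^jp_t,\quad \bar z_t=\sum_jc_jz_t^j .
$$
Then $B_0=0$, $p_0=g_0$ and $z_0^j=\xi_0$. Since $h_t^j=\beta_t^jh_{t-1}^j+1$, we have
$$
p_t=p_{t-1}+\frac{a_t}{2h_t},\qquad z_t^j=\beta_t^jz_{t-1}^j+\omega_t^ja_t+\xi_t,\qquad v_{t+1}=-\eta(\bar h_tp_t+\bar z_t), \tag{3}
$$
$$
\ell_t(w_{t+1})-\ell_{t-1}(w_t)=\frac{B_t}{2h_t}+\langle p_t,v_{t+1}\rangle. \tag{4}
$$

**Energies.** Put
$$
P_t=\eta\,\mathbb E\|h_tp_t\|^2,\qquad Z_t=\eta\sum_j\frac{c_j\mathbb E\|z_t^j\|^2}{h_t^j},\qquad X_t=\frac{\tau^2}\eta\mathbb E\|w_t-w^\star\|^2 .
$$
Cauchy–Schwarz gives $\eta\,\mathbb E\|\bar z_t\|^2\le\bar h_tZ_t$.

## C Proofs of the Upper Bounds

### C.1 Energy and final error

**Lemma 1.** *We have $\mathbb EF(w_n)-\inf F\lesssim W$ and $\sum_{t=0}^n(Z_t+\tau P_t)\lesssim W$. Uniformly in $t\le n$,*
$$
P_t+\eta\sum_jc_j\mathbb E\|z_t^j\|^2\lesssim W,\qquad\text{and hence}\qquad \mathbb E\|v_t\|^2\lesssim\eta W .
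$$

*Proof. Step 1: dissipation.* Write $a=a_{t+1}$. By (3) and (4),
$$
B_{t+1}=\Big(1-\frac1{2h_t}\Big)B_t-D_{t+1}-\eta\bar h_t\langle a,p_t\rangle-\eta\sum_jc_j\langle a,z_t^j\rangle. \tag{5}
$$
We bound the inner products in turn. Expanding $\|p_{t+1}\|^2$ gives
$$
-\bar h_t\langle a,p_t\rangle\le\bar h_th_{t+1}\big(\|p_t\|^2-\|p_{t+1}\|^2\big)+\tfrac92\|a\|^2 .
$$

For $\beta\in[0,1]$, the bound $2(1-\beta)\omega|\langle a,z\rangle|\le\frac12(1-\beta)^2\|z\|^2+2\omega^2\|a\|^2$ implies
$$
\|\beta z+\omega a\|^2\le\Big(1-\frac{1-\beta}2\Big)\|z\|^2+2\omega\langle a,z\rangle+3\omega^2\|a\|^2 .
$$
Apply this to (3) for $j\ge1$. Since $\xi_{t+1}$ is conditionally centered and $\omega_{t+1}^j\ge\omega_t^j$,
$$
-\mathbb E\langle a,z_t^j\rangle\le\mathbb E\Big[\frac{\|z_t^j\|^2}{2\omega_t^j}-\frac{\|z_{t+1}^j\|^2}{2\omega_{t+1}^j}-\frac{\|z_t^j\|^2}{8h_t^j}+\tfrac32\|a\|^2\Big]+\sigma^2 .
$$

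For $j=0$ we have $a-z_t^0=g_{t+1}-\hat g_t$. Polarization and (2) give
$$
-16\langle a,z_t^0\rangle\le-8\|a\|^2-8\|z_t^0\|^2+32LD_{t+1}+16\big(\Gamma^2+\|\xi_t\|^2\big).
$$

Insert these bounds into (5). The coefficient of $D_{t+1}$ is nonpositive. Since $\sum_{j\ge1}c_j\le2$, the coefficient of $\eta\|a\|^2$ is at most $\frac92+3-8=-\frac12$. Also $\mathbb E\|z_{t+1}^0\|^2\le\mathbb E\|a\|^2+\sigma^2$. With $\bar h_{-1}=\bar h_0$, define
$$
\Phi_t=\mathbb E\Big[B_t+\eta\bar h_{t-1}h_t\|p_t\|^2+\frac\eta2\|z_t^0\|^2+\eta\sum_{j\ge1}\frac{c_j}{2\omega_t^j}\|z_t^j\|^2\Big].
$$
Using $\bar h_th_{t+1}-\bar h_{t-1}h_t\le54\tau h_t^2$, we obtain
$$
\Phi_{t+1}-\Phi_t\le-\frac{\mathbb EB_t}{2h_t}-\frac{Z_t}8+54\tau P_t+C\eta(\sigma^2+\Gamma^2). \tag{6}
$$

*Step 2: progress.* Let $\theta_t=1/\tau+\sum_{s<t}\bar h_s$. Since $(\ln2)\tau h_s\le h_{s+1}-h_s\le\tau h_s$, we have $\tau h_t\le\tau^2\theta_t\le26\gamma$. Put
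$$
A_t=\ell_{t-1}(w_t)-F(w^\star),\qquad \Psi_t=\tau^2\theta_t\,\mathbb EA_t+X_t/2 .
$$
Because $\ell_t(w^\star)\le F(w^\star)$,
$$
\frac{\|w_{t+1}-w^\star\|^2-\|w_t-w^\star\|^2}{2\eta}\le\frac{\langle v_{t+1},w_{t+1}-w^\star\rangle}\eta\le-\bar h_tA_{t+1}-\langle\bar z_t,w_{t+1}-w^\star\rangle .
$$
By (3) and (4),
$$
A_{t+1}-A_t\le\frac{B_t}{2h_t}-\frac\eta2\bar h_t\|p_t\|^2+\frac{\eta}{2\bar h_t}\|\bar z_t\|^2 .
$$
As $\theta_{t+1}-\bar h_t=\theta_t$, these inequalities give
$$
\Psi_{t+1}-\Psi_t\le13\gamma\frac{\mathbb EB_t}{h_t}-\frac\tau2P_t+13\gamma Z_t+\tau\sqrt{18h_tZ_tX_{t+1}}. \tag{7}
$$
Let $X=\max_{t\le n}X_t$. The last term is at most $\sqrt\gamma Z_t+\frac{9\tau^2h_t}{2\sqrt\gamma}X$, and $\sum_{t<n}\tau^2h_t\le\gamma/\ln2$.

*Step 3: combine.* Convexity gives $\tau\mathbb EA_0\le\frac\eta2\mathbb E\|g_0\|^2+X_0/2$, so $\Phi_0+110\Psi_0\le CW$. Add (6) to $110$ times (7) and sum. Since $\gamma\le10^{-7}$,
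$$
\Phi_t+110\Psi_t+\sum_{s<t}\Big(\frac{Z_s}{16}+\tau P_s\Big)\le CW+X .
$$
Put $\mathcal E_t=\mathbb EF(w_t)-F(w^\star)+\zeta\ge\mathbb EF(w_t)-\inf F\ge0$. Then $\mathbb EA_t=\mathcal E_t-\zeta-\mathbb EB_t$, so
$$
\Psi_t\ge\tau h_t\mathcal E_t-26\gamma(\zeta+\Phi_t)+X_t/2 .
$$
Consequently,
$$
\frac{\Phi_t}2+110\tau h_t\mathcal E_t+55X_t+\sum_{s<t}\Big(\frac{Z_s}{16}+\tau P_s\Big)\le CW+X .
$$
Maximizing over $t$ gives $X\lesssim W$, so every term on the left is $O(W)$. The claims follow because $\tau h_n=\gamma\ge\gamma_0/4$ and $Z_n+\tau P_n\lesssim\Phi_n$. ∎

### C.2 Oscillation at one time scale

For a sequence $b$, write
$$
\delta_ib_t=b_t-b_{t-i},\qquad \mathsf S_ib_t=\sum_{s=t-i+1}^tb_s .
$$
Set $\lambda_t=1/(\eta\bar h_{t-1})$, which is nonincreasing. By (3), $g_t=e_t-y_t$, where
$$
y_t=\lambda_tv_t=-p_{t-1}-\frac{\bar z_{t-1}}{\bar h_{t-1}},\qquad e_t=a_t-\frac{\bar z_{t-1}}{\bar h_{t-1}} .
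$$

Fix $0\le j<J$, and put $k=2^j$ and $t_j=\lceil j/\tau\rceil$. For $t\ge t_j$ we have $h_t\ge h_t^j=k$. Also $k\tau\le1$ and $t_{j+1}-t_j\ge10k$.

Define $\chi_{t_j}=0$ and $\chi_t=(1-1/k)\chi_{t-1}+\xi_t$, so that $\mathbb E\|\chi_t\|^2\le k\sigma^2$. For $t_j\le t\le n$, put
$$
M_t=\|z_t^j\|+\|\chi_t\|+\sum_lc_l\min\Big\{1,\frac k{h_t^l}\Big\}\|z_t^l\|+k\tau h_t\|p_t\|,
$$
and let $Q_j=W+\frac\eta k\sum_{t=t_j}^n\mathbb EM_t^2$.

Up to constants, the last three terms of $M_t$ contribute at most $\eta\sigma^2n$, $\sum_tZ_t$ and $\sum_t\tau P_t$ to $Q_j$. The first term contributes $O(J\sum_tZ_t)$ over all $j$ together, because $c_j\ge1/J$. Lemma 1 therefore gives
$$
\sum_{j<J}Q_j\lesssim JW. \tag{8}
$$

Call $b$ *controlled with memory $q$* if
$$
\|b_t\|\le\sum_{i=0}^q\alpha_iM_{t-i}\qquad(t_j+q\le t\le n),
$$
for deterministic $\alpha_i\ge0$, independent of $t$, with $\sum_i\alpha_i\le C$. Averages, and sums of a bounded number of terms, preserve this property. A delay by $s$ adds $s$ to the memory. If $b$ and $b'$ are controlled, Cauchy–Schwarz gives, on their common range,
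$$
\frac\eta k\sum_t\mathbb E\big[\|b_t\|\,\|b_t'\|\big]\lesssim Q_j. \tag{9}
$$

**Lemma 2.** *For $0\le i\le2k$, the sequences $\mathsf S_ie$, $\delta_iv/\eta$ and $k\,\delta_iy$ are controlled with memory $3k$. Moreover, $\mathbb E\|\mathsf S_ke_t\|^2\lesssim W/\eta$ for $t_j+k\le t\le n$.*

*Proof. Step 1: weighted sums.* With $\tilde z=z^j-\chi$, equation (3) gives, for $s>t_j$,
$$
\omega_s^ja_s=\tilde z_s-\tilde z_{s-1}+\tilde z_{s-1}/k,\qquad \xi_s=\chi_s-\chi_{s-1}+\chi_{s-1}/k .
$$
Let $\kappa_s$ be deterministic weights of size $O(1)$ with increments $O(\tau)$. The weights $\kappa_s/\omega_s^j$ have the same properties. Summation by parts yields
$$
\|\mathsf S_i(\kappa a)_t\|\lesssim\|\tilde z_t\|+\|\tilde z_{t-i}\|+\frac1k\sum_{s=t-i}^t\|\tilde z_s\| .
$$
Thus $\mathsf S_i(\kappa a)$, and likewise $\mathsf S_i\xi$, is controlled with memory $i$. Since $\|\bar z_s\|/\bar h_s\le M_s/k$, so is $\mathsf S_ie$.

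*Step 2: the steps.* Split
$$
-v_{s+1}/\eta=\sum_{l\le j}c_lz_s^l+\Big(\bar h_sp_s+\sum_{l>j}c_lz_s^l\Big).
$$
The first sum has norm at most $M_s$. By (3), the increment of the bracket from $s-1$ to $s$ is
$$
\Big(\frac{\bar h_s}{2h_s}+\sum_{l>j}c_l\omega_s^l\Big)a_s+\sum_{l>j}c_l\xi_s+(\bar h_s-\bar h_{s-1})p_{s-1}-\sum_{l>j}c_l(1-\beta_s^l)z_{s-1}^l .
$$
Step 1 controls sums of the first two terms. The other two have norm $O(M_{s-1}/k)$. Summing $i$ increments shows that $\delta_iv/\eta$ is controlled with memory $i+1\le3k$.

*Step 3: the sequence $y$.* We have
$$
\delta_iy_t=\lambda_t\delta_iv_t+(\lambda_t/\lambda_{t-i}-1)y_{t-i}.
$$
Here $k\lambda_t\le1/\eta$, $|\lambda_t/\lambda_{t-i}-1|\le2k\tau$, and $k^2\tau\|y_s\|\le2M_{s-1}$. Hence $k\,\delta_iy$ is controlled.

*Step 4: the bound at a fixed time.* Since $\omega_s^J=\frac12$,
$$
a_s=2\big(z_s^J-z_{s-1}^J+(1-\beta_s^J)z_{s-1}^J-\xi_s\big).
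$$
For $s>t_j$, both $1-\beta_s^J$ and $1/\bar h_{s-1}$ are at most $1/k$. Sum $e_s$ over $k$ rounds and use the triangle inequality in $L^2$. Lemma 1 bounds $\mathbb E\|z_s^J\|^2$ and $\mathbb E\|\bar z_s\|^2$ by $CW/\eta$, and $\mathbb E\|\mathsf S_k\xi_t\|^2\le n\sigma^2\le W/\eta$. ∎

### C.3 The total increase

**Proposition 1.** *The expected total increase of the main phase is $O(JW)$.*

*Proof.* Let $H_t$ be the largest power of two not exceeding $h_t$. Convexity and telescoping give
$$
F(w_t)-F(w_{t-1})\le\langle g_t,v_t\rangle=\frac{\langle\mathsf S_{H_t}g_t,v_t\rangle}{H_t}+\sum_{k=2^j<H_t}\frac{\langle\mathsf S_k\delta_kg_t,v_t\rangle}{2k}. \tag{10}
$$
We bound each term above by a nonnegative quantity, and then sum these quantities. Scale $k=2^j$ occurs only for $t\ge t_{j+1}$. All controlled sequences below have memory at most $5k$ and are used at times at least $t_{j+1}-k$, so (9) applies.

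*Step 1: the coarsest term.* Put
$$
f_t=\frac{\mathsf S_{H_t}g_t}{H_t}+y_t=\frac1{H_t}\Big(\mathsf S_{H_t}e_t+\sum_{i=0}^{H_t-1}\delta_iy_t\Big).
$$
The first term on the right of (10) equals
$$
\langle f_t,v_t\rangle-\lambda_t\|v_t\|^2\le\frac{\|f_t\|^2}{4\lambda_t}\le9\eta H_t\|f_t\|^2 .
$$
When $H_t=2k$, the vector $kf_t$ agrees with a controlled sequence by Lemma 2. These rounds contribute $O(Q_j)$ in expectation. When $H_t=1$, we have $f_t=e_t$ and $\|a_t\|\le2\|z_t^0-\xi_t\|$. These rounds contribute $O(\sum_tZ_t+\eta\sigma^2n)=O(W)$.

*Step 2: extracting a nonnegative term.* Fix $k=2^j$, and put
$$
\bar v_s=\frac{w_s-w_{s-k}}k,\qquad \mu_s=\langle\delta_kg_s,\bar v_s\rangle .
$$
Monotonicity of $\partial F$ gives $\mu_s\ge0$. Since $\bar v_s-\bar v_{s-1}=\delta_kv_s/k$, summation by parts gives
$$
\langle\mathsf S_k\delta_kg_t,v_t\rangle=\mathsf S_k\mu_t+\langle\mathsf S_k\delta_kg_t,v_t-\bar v_t\rangle+\frac1k\sum_{i=1}^{k-1}\langle\mathsf S_i\delta_kg_{t-k+i},\,\delta_kv_{t-k+i+1}\rangle .
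$$
For $i\le k$, Lemma 2 shows that $\mathsf S_i\delta_kg=\delta_k\mathsf S_ie-\mathsf S_i\delta_ky$ is controlled. So are $\delta_kv/\eta$ and $(v-\bar v)/\eta=\frac1k\sum_{i<k}\delta_iv/\eta$.

By (9), the absolute values of the last two terms, divided by $2k$ and summed over $t$, have expectation $O(Q_j)$. The first term contributes at most $\frac12\sum_{s=s_0}^n\mu_s$, where $s_0=t_{j+1}-k+1$.

*Step 3: summing the nonnegative term.* From $g=e-y$,
$$
\mu_s=\langle\delta_ke_s,\bar v_s\rangle-\lambda_s\langle\delta_kv_s,\bar v_s\rangle+(\lambda_{s-k}-\lambda_s)\langle v_{s-k},\bar v_s\rangle .
$$
Lemma 1 gives $\mathbb E\|\bar v_s\|^2\lesssim\eta W$. Since $\delta_ke_s=\mathsf S_ke_s-\mathsf S_ke_{s-1}$, the first terms sum to
$$
\langle\mathsf S_ke_n,\bar v_n\rangle-\langle\mathsf S_ke_{s_0-1},\bar v_{s_0-1}\rangle-\frac1k\sum_{s=s_0}^n\langle\mathsf S_ke_{s-1},\delta_kv_s\rangle .
$$
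This has expectation $O(Q_j)$ by Lemma 2 and (9).

The second term is at most $\frac{k\lambda_s}2(\|\bar v_{s-1}\|^2-\|\bar v_s\|^2)$. As $\lambda$ is nonincreasing, these terms sum to at most $\frac{k\lambda_{s_0}}2\|\bar v_{s_0-1}\|^2$, whose expectation is $O(W)$.

The coefficients of the third terms are nonnegative and sum to at most $k\lambda_{s_0-k}\le1/\eta$. These terms also contribute $O(W)$.

Each scale thus contributes $O(Q_j)$, and (8) completes the proof. ∎

### C.4 Proof of Theorem 1

By Lemma 1, Proposition 1 and $J\le\log_2T$, it remains to bound $W$ and the increase during the warm-up. In case (a), substitution gives $W\lesssim\varepsilon_T+\zeta$.

In case (b), let $t$ now index the warm-up. Since $\eta\le1/L$, smoothness gives
$$
F(w_{t+1})-F(w_t)\le\tfrac\eta2\big(\|\xi_t\|^2-\|g_t\|^2\big). \tag{11}
$$
The expected total increase of the warm-up is therefore at most $\eta\sigma^2n/2\lesssim\varepsilon_T$.

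Let $U_t=\mathbb E\big[t(F(w_t)-F(w^\star))+\|w_t-w^\star\|^2/(2\eta)\big]$. Convexity and (11) give
$$
U_{t+1}-U_t\le-\frac{\eta t}2\mathbb E\|g_t\|^2+\frac\eta2(t+2)\sigma^2 .
$$
Summing,
$$
\frac{\mathbb E\|w_n-w^\star\|^2}{2\eta}+\frac\eta2\sum_{t<n}t\,\mathbb E\|g_t\|^2\le\frac{R^2}{2\eta}+n\zeta+\eta\sigma^2n^2. \tag{12}
$$

With $b=g_{t+1}-g_t$, cocoercivity gives $\langle b,\hat g_t\rangle\le-\|b\|^2$. Hence
$$
\|g_{t+1}\|^2-\|g_t\|^2\le-\|b\|^2-2\langle b,\xi_t\rangle\le\|\xi_t\|^2,
$$
so $\mathbb E\|g_n\|^2\le\mathbb E\|g_t\|^2+n\sigma^2$ for every $t<n$. Together with (12) and $J^2\lesssim n$, this shows that the main phase, which starts at $w_n$, has
$$
W\lesssim\frac{\tau^2R^2}\eta+\eta\sigma^2n+\zeta\lesssim\varepsilon_T+\zeta .
$$
This proves Theorem 1. ∎

### C.5 Proofs of Theorem 2(i) and Theorem 3(i)–(ii)

Let $F_\Delta(w)$ be the average of $F$ over the ball of radius $\Delta$ around $w$. It inherits convexity, Lipschitz continuity and smoothness from $F$. For $V$ uniform on the unit sphere,
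$$
\nabla F_\Delta(w)=\frac d\Delta\,\mathbb E[F(w+\Delta V)V]
$$
(Flaxman et al., 2005). Thus (1) is unbiased for $\nabla F_\Delta(w_t)$.

We have $0\le F_\Delta-F\le\zeta$, where $\zeta=G\Delta$ in the Lipschitz case and $\zeta=L\Delta^2/2$ in the smooth case. Apply Theorem 1 to $F_\Delta$ with this $\zeta$. Returning to $F$ adds at most $\zeta$ to the error and $T\zeta$ to the budget. For $\Delta\le\Delta_0$, we have $T\zeta\le GR/\sqrt T$ or $T\zeta\le LR^2/T^2$, respectively. It remains to bound $\sigma$.

**Lipschitz case.** Following Shamir (2017), note that $V\mapsto F_{S_t}(w+\Delta V)-F_{S_t}(w-\Delta V)$ is odd and $2G\Delta$-Lipschitz. For $d\ge2$, the Poincaré inequality on the sphere bounds its second moment by $4G^2\Delta^2/(d-1)$. Orthogonality of the probes gives $\mathbb E\|\hat g_t\|^2\le2dG^2/r$, which also holds for $d=1$. Take $\sigma^2=2dG^2/r$.

**Smooth case with $r=d$.** The estimate formed from all clients is within $\sqrt dL\Delta/2$ of $\nabla F(w_t)$. Its variance is therefore at most $L^2R^2/(4T^3)$. Client sampling adds nothing if $m=N$. Otherwise it adds at most $2G^2/m$, by the preceding bound applied to each client. Take $\sigma^2$ to be the sum. Its first part is absorbed by the term $LR^2\log^2T/T^2$ of $\varepsilon_T$. ∎

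## D Proofs of the Lower Bounds

Symbols in this appendix are local to it. We let each participant reveal $F_i(w_t+z)-F_i(w_t)$ for all $|z|\le\Delta$. The hard objectives decrease linearly up to a hidden point $a$, and then turn upward.

The *records* of a trajectory are its successive strict running maxima, beginning with $w_0=0$. A point $a$ between consecutive records $y\le a<y^+$ is *early* if $a-y\le(y^+-y)/4$, or equivalently $a-y\le(y^+-a)/3$. If the trajectory exceeds $A>0$, early points fill at least a quarter of $[0,A]$.

### D.1 Full participation: proof of Theorem 2(ii)

Put $b=R/(64T)$ and $s=Lb/8$. Let every client hold
$$
F^a(w)=-sw+\tfrac L2(w-a)_+^2,\qquad 0\le a\le3R/4 .
$$
This function is convex and $L$-smooth, with minimizer $a+b/8\le R$. For small $c$, the hypotheses give $\Delta\le b$ and $\mathrm{Err}_T\le sR/8$.

Run the method on $F^{3R/4}$. Every $w\le R/2$ has error at least $sR/4$, so $w_T>R/2$ with probability at least $1/2$.

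Draw $a$ independently and uniformly from $[0,R/2]$. The points within $b$ of the trajectory have measure at most $2b(T+1)\le R/16$. Hence, with probability at least $\frac12(\frac14-\frac18)=\frac1{16}$, the point $a$ is early and farther than $b$ from every iterate.

On this event, all probes before the first crossing of $a$ lie to the left of $a$, where the two objectives agree. With the same internal randomness, the run on $F^a$ therefore also visits $y$ and later $y^+$. Put $x=y^+-a\ge b$. Its total increase is at least
$$
F^a(y^+)-F^a(y)\ge\tfrac L2x^2-\tfrac43sx\ge\tfrac13Lb^2 .
$$
By averaging, some fixed $a$ has this property with probability at least $1/16$. ∎

### D.2 Partial participation: proof of Theorem 3(iii)

*Step 1: the populations.* For large $N$, choose $q\in[8\epsilon/(GR),16\epsilon/(GR)]$ such that $qN$ and $(1-q)N/2$ are integers. Put
$$
s=qG,\qquad b=\frac{c_1R}{mTq^2},\qquad c_1=2^{-21}.
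$$
For sufficiently small $c$, the hypotheses give
$$
q\le\tfrac14,\qquad b\le R/12,\qquad 2s/b\le L,\qquad \Delta\le qb .
$$

In population $\mathcal P_a$, a fraction $(1-q)/2$ of the clients hold $Gw$, and the same fraction hold $-Gw$. Divide $[a,a+b]$ into $qN$ equal intervals, one for each remaining client. That client's derivative is $-G$ to the left of its interval, $G$ to the right, and linear on it.

All clients are convex and $G$-Lipschitz. The derivative of their average $F^a$ is $-s$ up to $a$, rises linearly to $s$ on $[a,a+b]$, and then stays constant. Thus $F^a$ is $L$-smooth, and its minimizer is at most $R$ when $a\le3R/4$.

*Step 2: independent sampling.* Assign the functions to client labels by a uniform permutation. In an *ideal run*, each participant instead receives an independent uniform function from the population. Coupling the runs until a label or a population member repeats shows that they differ in total variation by at most $(mT)^2/N$. This is at most $1/128$ for large $N$.

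Write $\mathbb P_a$ for the ideal law, and $\mathbb P_*$ for $\mathbb P_{3R/4}$. Since $\epsilon\le sR/8$, Markov's inequality gives $\mathbb P_*(w_T>R/2)\ge\frac12-\frac1{128}$.

*Step 3: a location that is crossed quickly.* For $a\in[0,R/4]$, let $t_a$ be the first time that $w_t>a+3b$. Note that $a+3b\le R/2$. Call a round $t<\min\{t_a,T\}$ *exposed* if $w_t>a-b$. Let $E_a$ be the event that $t_a\le T$, the point $a$ is early, and at most $n_0=\lfloor512bT/R\rfloor$ rounds are exposed.

Each round is exposed for a set of $a$ of measure at most $4b$. For uniform $a$, the mean number of exposed rounds is therefore at most $16bT/R$. By Markov's inequality and averaging, some $a$ satisfies
$$
\mathbb P_*(E_a)\ge\tfrac14\big(\tfrac12-\tfrac1{128}\big)-\tfrac1{32}\ge\tfrac1{12}.
$$
Fix this $a$.

*Step 4: change of measure.* Stop the run at $\min\{t_a,T\}$, or just before the responses of an $(n_0+1)$st exposed round, whichever comes first. The stopped run determines $E_a$. Its unexposed rounds have the same response law under $\mathbb P_*$ and $\mathbb P_a$.

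In an exposed round, all probes lie below $3R/4$. Under $\mathbb P_*$, a response is therefore $z\mapsto Gz$ or $z\mapsto-Gz$, with probabilities $\frac{1-q}2$ and $\frac{1+q}2$. Under $\mathbb P_a$, these probabilities are
$$
\frac{1-q}2+\alpha\qquad\text{and}\qquad\frac{1+q}2-\alpha-\alpha',
$$
where $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le q$. Here $\alpha'$ is the fraction of clients that bend inside the probe interval, so $\alpha'\le2q\Delta/b+2/N\le3q^2$.

Using $-\log(1+x)\le-x+x^2$ for $x\ge-\frac12$, the divergence $\mathrm{KL}(\mathbb P_*\|\mathbb P_a)$ of one response is at most
$$
\alpha'+\frac{2\alpha^2}{1-q}+\frac{2(\alpha+\alpha')^2}{1+q}\le8q^2 .
$$
By the chain rule, the stopped runs have divergence at most $8q^2mn_0\le4096c_1=2^{-9}$. Pinsker's inequality bounds their total variation distance by $1/32$. In the actual run on $\mathcal P_a$, the event $E_a$ thus has probability at least $\frac1{12}-\frac1{32}-\frac1{128}\ge\frac1{32}$. The same holds for some fixed labeling.

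*Step 5: the increase.* On $E_a$, let $y$ be the last record not exceeding $a$, and put $x=w_{t_a}-a$. Then $x\ge3b$ and $a-y\le x/3$. The run visits $y$ before $w_{t_a}$, so its total increase is at least
$$
F^a(w_{t_a})-F^a(y)=s\big(x-b-(a-y)\big)\ge\frac{sx}3\ge sb\ge\frac{c_1G^2R^2}{16\,mT\epsilon}.
$$
This proves Theorem 3(iii). ∎
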